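# Minimax Risk of Local Estimation on a Wrinkled Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions from a regular parametric model are attached to the points of an unknown $\ell$-dimensional submanifold of $\mathbf R^m$, $\ell\ge2$, and one of them is estimated from $N$ observations. Suzuki (2009) showed that local likelihood attains the Kullback–Leibler risk $N^{-4/(4+\ell)}$, with a leading term that involves only intrinsic geometry. We determine how much control of the embedding is needed for this rate to hold uniformly.

Suppose that the metric, the design density and the parameter map are intrinsically bounded in $C^2$. Suppose also that the embedding is bounded in $C^{1,\alpha}$ and does not return close to the target point. We show that the minimax risk has exact order
$$N^{-\min\{4/(4+\ell),\,\gamma\}},\qquad \gamma=\frac{2(1+2\alpha)(\ell+4\alpha)}{\ell^2+2\ell+8\alpha},$$
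when $m$ exceeds a fixed power of $\log N$. The upper bound holds for every $m$. In a sufficiently large fixed dimension, the lower bound holds with an arbitrarily small loss in the exponent. Hence Suzuki's rate is attainable in all ambient dimensions if and only if $\alpha\ge\ell/(\ell+6+\sqrt{\ell^2+20\ell+68})$.

## 1 Introduction

Let $(\Theta,\tilde g)$ be a compact Riemannian manifold of dimension $\ell\ge2$, possibly with boundary, and let $\varpi:\Theta\to\mathbf R^m$ be a smooth isometric embedding. Each $\theta\in\Theta$ carries a density $q_\theta=p_{\iota(\theta)}$ from a $d$-dimensional model $\mathcal M=\{p_\mu\mid\mu\in\mathcal U\}$. Independent pairs are generated by
$$\theta_n\sim\pi,\qquad x_n\sim q_{\theta_n}\qquad(1\le n\le N).$$
We observe $x_n$ and $Z_n=\varpi(\theta_n)$, together with the position $Z_0=\varpi(\theta_0)$ of an interior target point. The task is to estimate $q_{\theta_0}$. The manifold, the embedding, $\pi$ and $\iota$ are unknown.

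Suzuki (2009) studied the maximizer $\hat\mu$ of the log-likelihood weighted by a kernel in $\|Z_n-Z_0\|/h$. Building on Hein, Audibert, and von Luxburg (2007), he obtained
$$\mathrm E\,D(q_{\theta_0}\|p_{\hat\mu})\simeq\frac{h^4}{8}\,|Q^{\parallel}|^2+\frac{d}{2B\pi(\theta_0)Nh^\ell}.\tag{1}$$
Here $B$ depends on the kernel, $Q$ is a multiple of the weighted Laplacian of $q_\theta$, and $|Q^\parallel|$ is the Fisher norm of its component along $\mathcal M$. The best $h$ gives the rate $N^{-4/(4+\ell)}$.

Although the estimator uses Euclidean distances, the second fundamental form cancels and $\varpi$ does not appear in (1). The expansion is proved for a fixed embedding, but its form suggests that the rate might hold uniformly with little control of $\varpi$. We find how far this improvement can go when the control is a $C^{1,\alpha}$ bound. Such a bound permits wrinkles of height $r^{1+\alpha}$ at every wavelength $r$.

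Under the assumptions of Section 2 there is a critical exponent $\alpha_*<1/2$, equal to $(\sqrt7-2)/6$ for surfaces. For $\alpha\ge\alpha_*$, the rate $N^{-4/(4+\ell)}$ is attained by moving the center of the window. For $\alpha<\alpha_*$ and large enough $m$, no estimator attains it. This remains true when $\Theta$ is a flat ball, $\pi$ is uniform and $\iota$ is a known affine map.

Earlier second-order analyses assume smoothness in the ambient coordinates (Bickel & Li, 2007), or have constants that depend on extrinsic curvature (Cheng & Wu, 2013; Bae & Polonik, 2026). Without such control one has the Lipschitz rate $N^{-2/(2+\ell)}$ (see Kpotufe, 2011), which is the limit of our rate as $\alpha\to0$. For density estimation, Berenfeld and Hoffmann (2021) asked whether low regularity of the manifold limits all estimators, and showed that it does not for curves. We exhibit such a limit for regression. Their question concerns a different class and is not settled here.

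The closest geometric results are those of Arias-Castro and Chau (2020) and Aamari, Berenfeld, and Levrard (2023). They estimate intrinsic distances on manifolds of class at least $C^2$, and obtain lower bounds by hiding perturbations between sample points. In our problem the relevant scale is smaller than the sample spacing, because unusually close pairs carry additional information. Close pairs play a similar role in variance estimation (Shen, Gao, Witten, & Han, 2020). Our lower bound must therefore hide wrinkles that such pairs do see, while keeping the embedding exactly isometric. We use the idea of adding metric by small spirals (Nash, 1954), Günther's (1989) form of Nash's perturbation theorem, and the rigidity estimate of Friesecke, James, and Müller (2002).

Section 2 gives the assumptions and two basic lemmas. Section 3 states the main result. Sections 4 and 5 prove the lower and upper bounds. The lemmas are proved in Appendix A.

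## 2 Preliminaries

Let $B_r$ be the centered ball of radius $r$ in $\mathbf R^\ell$. For a map $W$ and a vector field $b$, put
$$\mathsf G[W]=\nabla W^\top\nabla W,\qquad\mathsf S[b]=\nabla b+\nabla b^\top.$$
We write $\delta=N^{-1/\ell}$ for the sample spacing and $\nu=Nh^\ell$ for the local sample size. Constants $c,C$ never depend on $N$ or $m$, and $N$ is always taken sufficiently large.

**Assumption 1**

1. *$\mathcal U\subset\mathbf R^d$ is a closed ball with center $\mu_0$, and $\mathcal U_0$ is a smaller concentric ball.*
2. *The densities $p_\mu$ are positive and distinct, and the Fisher metric is positive definite.*
3. *$\log p_\mu(x)$ is $C^3$ in $\mu$. Its derivatives of orders one to three are bounded by a function $\bar F(x)\ge1$ with $\int\bar F^4\sup_\mu p_\mu\,\mathrm dx<\infty$.*

By Taylor expansion and compactness, both $D(p_\mu\|p_{\mu'})$ and the squared Hellinger distance are then comparable to $|\mu-\mu'|^2$.

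**Assumption 2** *Normal coordinates at $\theta_0$ identify the geodesic unit ball with $B_1$. For given $\alpha\in(0,1]$ and $L$, the following hold.*

1. *On $B_1$, the $C^2$ norms of $\tilde g,\pi,\iota$ are at most $L$, and $\pi\ge1/L$. Moreover $\iota(\Theta)\subset\mathcal U_0$.*
2. *$\|\nabla\varpi(\theta)-\nabla\varpi(\theta')\|\le L|\theta-\theta'|^\alpha$ on $B_1$.*
3. *$\|\varpi(\theta)-Z_0\|\ge L^{-1}\min\{\mathrm{dist}(\theta,\theta_0),1\}$ on $\Theta$.*

We define
$$\mathcal R_N(\alpha,m)=\inf_{\hat p}\sup\mathrm E\,D(q_{\theta_0}\|\hat p).$$
The supremum is over all $(\Theta,\tilde g,\theta_0,\varpi,\pi,\iota)$ satisfying Assumption 2. The infimum is over all density estimators, which may use $\ell,\alpha,L$ and $\mathcal M$. Throughout, $L$ is fixed and larger than a constant depending on $\ell,\alpha,\mathcal M$.

The first lemma says that the metric error of a chord is quadratic in the oscillation of $\nabla\varpi$. This kind of cancellation is familiar from Conti, De Lellis, and Székelyhidi (2012).

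**Lemma 1** *Under Assumption 2 with $\alpha\le1/2$, for $\theta,\theta+y\in B_{1/4}$,*
$$\|\varpi(\theta+y)-\varpi(\theta)\|^2=y^\top\tilde g(\theta)y+O(|y|^{2+2\alpha}),\tag{2}$$
$$\nabla\varpi(\theta)^\top\{\varpi(\theta+y)-\varpi(\theta)\}=\tilde g(\theta)y+O(|y|^{1+2\alpha}).\tag{3}$$

The second lemma expresses the risk through the intrinsic barycenter of the window.

**Lemma 2** *Suppose Assumptions 1 and 2 hold, $h\to0$ and $\nu\to\infty$. Let $w$ be a nonrandom weight supported in $B_{3h}$, with $0\le w\le Ch^{-\ell}$ and $\int w\,\mathrm d\theta\ge c$. Put $\bar\theta_w=\int\theta w\,\mathrm d\theta/\int w\,\mathrm d\theta$. A maximizer $\hat\mu$ of $\sum_nw(\theta_n)\log p_{\mu}(x_n)$ over $\mathcal U$ satisfies, uniformly,*
$$\mathrm E\,D(q_{\theta_0}\|p_{\hat\mu})\asymp\big|\nabla\iota(0)\bar\theta_w+O(h^2)\big|^2+\nu^{-1}.$$

## 3 Critical exponent and minimax risk

Define
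$$\gamma=\frac{2+4\alpha}{2+\ell^2/(\ell+4\alpha)},\qquad\alpha_*=\frac{\ell}{\ell+6+\sqrt{\ell^2+20\ell+68}}.$$
The exponent $\gamma$ increases with $\alpha$. The equation $\gamma=4/(4+\ell)$ reduces to
$$8(\ell+4)\alpha^2+2\ell(\ell+6)\alpha-\ell^2=0,$$
whose positive root is $\alpha_*$. Note that $\alpha_*<1/2$.

The main theorem rests on two propositions.

**Proposition 1** *Suppose Assumption 1 holds, $0<\alpha<1/2$ and $\gamma<1$.*

1. *There is $A_0=A_0(\ell,\alpha)$ such that $\mathcal R_N(\alpha,m)\ge cN^{-\gamma}$ whenever $m\ge(\log N)^{A_0}$.*
2. *For each $\eta>0$ there is $m_0=m_0(\ell,\alpha,\eta)$ such that $\mathcal R_N(\alpha,m)\ge c_\eta N^{-\gamma-\eta}$ whenever $m\ge m_0$.*

*Both bounds hold when $\Theta$ is a known flat ball, $\pi$ is uniform and $\iota$ is a known affine map, so that only $\varpi$ and $\theta_0$ are unknown.*

**Proposition 2** *Suppose Assumption 1 holds and $0<\alpha\le\alpha_*$. Then $\mathcal R_N(\alpha,m)\le CN^{-\gamma}$ for every $m$.*

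**Theorem 1** *Let $\ell\ge2$ and $0<\alpha\le1$, and suppose Assumption 1 holds.*

1. *If $\alpha\ge\alpha_*$, then $\mathcal R_N(\alpha,m)\asymp N^{-4/(4+\ell)}$ uniformly in $m\ge\ell$.*
2. *If $\alpha<\alpha_*$, then $\mathcal R_N(\alpha,m)\asymp N^{-\gamma}$ uniformly in $m\ge(\log N)^{A_0}$.*
3. *If $\alpha<\alpha_*$, $\eta>0$ and $m\ge m_0(\ell,\alpha,\eta)$, then $c_\eta N^{-\gamma-\eta}\le\mathcal R_N(\alpha,m)\le CN^{-\gamma}$.*

*In particular, $\mathcal R_N(\alpha,m)=O(N^{-4/(4+\ell)})$ for every fixed $m$ if and only if $\alpha\ge\alpha_*$.*

**Proof** Parts 2 and 3 follow from the propositions. If $\alpha\ge\alpha_*$, Assumption 2 with $(\alpha,L)$ implies the same assumption with $(\alpha_*,2L)$. Proposition 2 then gives the upper bound in part 1.

The remaining lower bound is classical (Stone, 1980). On a flat ball, compare $\iota=\mu_0$ with a bump of height $ch^2$ and width $h=N^{-1/(4+\ell)}$. The divergence between the sample laws is $O(c^2Nh^{4+\ell})=O(c^2)$, so Le Cam's two-point bound applies. □

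**Remark 1** The exponent can be read as follows. Reconstruction at the sample spacing leaves a relative metric error of about $\delta^{2\alpha}$. Balancing $h\delta^{2\alpha}$ with $\nu^{-1/2}$ would give only the exponent $(2+4\alpha)/(2+\ell)<\gamma$. A window also contains about $\nu(\epsilon/\delta)^\ell$ pairs at distance $\epsilon\ll\delta$. Each measures the average metric error with bias $\epsilon^{2\alpha}$ and noise $\delta^{2\alpha}$. The best $\epsilon$ satisfies $\nu(\epsilon/\delta)^{\ell+4\alpha}=1$, and then $h\epsilon^{2\alpha}=\nu^{-1/2}$ gives $\nu=N^\gamma$.

**Example 1** The uncorrected window $\{\|Z-Z_0\|\le h\}$, with $h\to0$ and $\nu\to\infty$, is suboptimal for every $\alpha<1/2$ when $m>\ell$. Take a flat ball and $\iota(\theta)=\mu_0+c\theta^1e_1$. Bend the first axis into a unit-speed plane curve whose tangent angle rises smoothly from $0$ to $h^\alpha$ on $[0,h/2]$ and is constant elsewhere. Assumption 2 holds.

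Squared distances from the origin are unchanged for $\theta^1\le0$ and never increase. They decrease by order $h^{2+2\alpha}$ for $h/2\le\theta^1\le2h$. The window therefore has $\bar\theta_w^1\ge ch^{1+2\alpha}$. By Lemma 2 its risk is at least
$$c(h^{2+4\alpha}+\nu^{-1})\ge cN^{-(2+4\alpha)/(2+4\alpha+\ell)}.$$
This exponent is smaller than both $\gamma$ and $4/(4+\ell)$.

## 4 Construction of indistinguishable embeddings

We prove Proposition 1. Let $\Theta=\bar B_2$, let $\pi$ be uniform, and let $\iota(\theta)=\mu_0+c\theta^1e_1$ take values in $\mathcal U_0$. We construct two priors on $(\varpi,\theta_0)$, indexed by $j\in\{0,1\}$. They differ by a volume-preserving deformation of the window. Fine wrinkles absorb the change of metric, and random coarser wrinkles conceal the fine ones.

In this section, distances between points of $\mathbf R^\ell$ are measured in the maximum norm, and $Q_s=[-s,s]^\ell$.

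**Lemma 3** *For every $C_0$ there are $\Lambda$ and $C$ with the following property. Let $r>0$, and let $S$ be a smooth symmetric matrix field on $\mathbf R^\ell$ with*
$$|\nabla^pS|\le C_0r^{2\alpha-p}\qquad(0\le p\le3).\tag{4}$$
*Then there is a smooth map $Y=Y_r[S]$, into a space whose dimension depends only on $\ell$, such that*
$$\mathsf G[Y]=\Lambda r^{2\alpha}I+S,\qquad\|\nabla^pY\|\le Cr^{1+\alpha-p}\quad(0\le p\le2).$$
*The norm $\|Y(z)\|$ is independent of $z$ and $S$. The value $Y(z)$ depends measurably on $S$, and only on its restriction to the $Cr$-neighborhood of $z$.*

### 4.1 Scales and deformations

Fix $\kappa\in(4\alpha/\ell,1)$ and a small $a>0$. For $0<\beta\le4\alpha$ and an integer $k\ge1$, put
$$\gamma_\beta=\frac{2+4\alpha}{\ell+2-4\alpha\ell/(\ell+\beta)},\qquad\nu=Nh^\ell=N^{\gamma_\beta},\qquad t=(a/\nu)^{1/(\ell+\beta)},$$
$$r_{-1}=\delta^2,\qquad r_i=\delta t^{\kappa^i}\ \ (0\le i\le k),\qquad\epsilon=r_0.$$
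We shall prove the lower bound $c/\nu$ in dimension at most $C8^{\ell k}$ for the following two choices.

- For part 1, let $\beta=4\alpha$, so that $\gamma_\beta=\gamma$. Let $k$ be the largest integer with $t^{-(1-\kappa)\kappa^{k-1}}\ge2$. Then $k=O(\log\log N)$ and $t^{-\kappa^k}\le C$.
- For part 2, let $\beta=4\alpha(1-\kappa^k)$, with $k$ fixed and so large that $\gamma_\beta<\min\{1,\gamma+\eta\}$.

In both cases $h\to0$, $\delta=o(h)$, $\epsilon=o(r_1)$, and $2r_i\le r_{i+1}\le\delta$ for $-1\le i<k$. Direct substitution gives
$$t^{4\alpha(1-\kappa^k)}\le Ct^\beta,\qquad\nu h^2\epsilon^{4\alpha}=a^{4\alpha/(\ell+\beta)},\qquad\delta^{1+2\alpha}=o(h\epsilon^{2\alpha}).\tag{5}$$
The constants $C$ below do not depend on $k$, $a$ or $L$.

Let $A$ range over an orthonormal basis of the trace-free symmetric matrices. Choose smooth divergence-free fields $V_A$ and $V_*$, supported in $Q_2$, that equal $Az$ and $e_1$ on $Q_1$. To obtain them, cut off the antisymmetric matrices
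$$(Azz^\top-zz^\top A)/\ell,\qquad(e_1z^\top-ze_1^\top)/(\ell-1),$$
and take row-wise divergences.

For $1\le i\le k$ and $\zeta\in\mathbf Z^\ell$ with $r_i\zeta\in Q_{4h}$, let $\xi_{i,\zeta,A}$ be independent with density $\cos^2(\boldsymbol\pi\xi/2)$ on $[-1,1]$. Here $\boldsymbol\pi$ is the circle constant. Define
$$b_i(z)=r_i^{1+2\alpha}\sum_{\zeta,A}\xi_{i,\zeta,A}V_A(z/r_i-\zeta),\qquad b_0(z)=jh\epsilon^{2\alpha}V_*(z/h),\qquad b=\sum_{i=0}^kb_i.$$
Let $\Psi$ be obtained by following the flows of $b_1,\dots,b_k,b_0$ in this order, each for unit time. It preserves volume and is the identity outside $Q_{4h+2\delta}$. By (5),
$$|\Psi(z)-z|\le Ch\epsilon^{2\alpha},\qquad\Psi(0)=h\epsilon^{2\alpha}(je_1+o(1)).\tag{6}$$

We next linearize the metric. Since $\sum_i\sup|\nabla b_i|\le C\delta^{2\alpha}$, the matrix $\nabla\Psi-I$ equals the time integral of the Jacobian of the active field along the trajectory, up to $O(\delta^{4\alpha})$. While $b_i$ acts, for $i\ge1$, the point is within $Cr_i^{1+2\alpha}$ of its initial position. Evaluating $\nabla b_i$ at the initial position therefore costs $O(r_i^{4\alpha})$. For $b_0$ the cost is $O(\epsilon^{4\alpha})$ by (6). Hence
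$$\mathcal E:=\nabla\Psi-I-\nabla b=O(\delta^{4\alpha})=O(r_{-1}^{2\alpha}).$$
For $p=2,3,4$ we have $\sum_i\sup|\nabla^pb_i|\le C\epsilon^{1+2\alpha-p}$. Rescaling space by $\epsilon$, differentiating the flow equation and applying Gronwall's inequality gives the same bound for $\nabla^p\Psi$. Since $r_{-1}\le\epsilon$, both $\mathcal E$ and
$$R:=\mathsf G[\Psi]-I-\mathsf S[b]\tag{7}$$
satisfy bounds of the form (4) with $r=r_{-1}$.

### 4.2 The embeddings

We realize each term of $\mathsf G[\Psi]$ at its own scale. At the two finest scales, put
$$F_{-1}=Y_{r_{-1}}[R],\qquad F_0=Y_\epsilon[\mathsf S[b_0]].$$

At the other scales we need inner products that are affine in $\xi$. Let $\chi$ be a smooth cutoff equal to one on $Q_2$ and supported in the interior of $Q_3$. Set
$$U(z)=\chi(z)(z,-1),\qquad T_A(z)=(V_A(z),\,z\cdot V_A(z)),\qquad f_{A,\xi}=\big(U+\xi T_A,\ \sqrt{1-\xi^2}\,T_A\big).$$
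Expanding the inner product gives
$$\langle f_{A,\xi}(z),f_{A,\xi}(z')\rangle=\langle f_{A,0}(z),f_{A,0}(z')\rangle-\xi\chi(z)\chi(z')\,(z-z')\cdot\{V_A(z)-V_A(z')\}.\tag{8}$$
Thus $\|f_{A,\xi}\|$ does not depend on $\xi$. Taking mixed derivatives on the diagonal gives $\mathsf G[f_{A,\xi}]=\mathsf G[f_{A,0}]+\xi\,\mathsf S[V_A]$.

With $\sigma$ ranging over $(\mathbf Z/8\mathbf Z)^\ell$, define
$$F_i(z)=r_i^{1+\alpha}\Big(\sum_{\zeta\equiv\sigma}f_{A,\xi_{i,\zeta,A}}(z/r_i-\zeta)\Big)_{\sigma,A}\qquad(1\le i\le k).$$
The supports in each sum are at least $2r_i$ apart. Call a quantity *fixed* if it depends neither on $j$ nor on any random variable. All the functions $\|F_i\|$ are fixed. So are $\mathsf G[F_{-1}]-R$ and $\mathsf G[F_i]-\mathsf S[b_i]$ for $i\ge0$.

We now mix the scales by local random rotations. Choose a smooth $\phi\ge0$, supported in $(-1,1)^\ell$, with $\sum_\zeta\phi(z-\zeta)^2=1$. Put $\phi_{i,\zeta}(z)=\phi(z/r_i-\zeta)$, and call $r_i(\zeta+(-1,1)^\ell)$ a *cell of level $i$*. Starting with $X_{-1}=F_{-1}$, define
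$$P_i(z)=\Big(\sum_{\zeta\equiv\sigma}\phi_{i,\zeta}(z)O_{i,\zeta}\Big)_\sigma,\qquad W_i=P_iX_i,\qquad X_{i+1}=(W_i,F_{i+1}).$$
Here the $O_{i,\zeta}$ are independent Haar orthogonal matrices of the appropriate size. If $z,z'$ are within $2r_i$ of each other, then for all values of the rotations
$$P_i(z)^\top P_i(z')=\varrho_i(z,z')I,\qquad\varrho_i(z,z')=\sum_\zeta\phi_{i,\zeta}(z)\phi_{i,\zeta}(z')\in[0,1].\tag{9}$$
In particular $P_i(z)$ preserves norms. Since $\sum_\zeta\phi_{i,\zeta}\nabla\phi_{i,\zeta}=0$,
$$\mathsf G[W_i]=\mathsf G[X_i]+\|X_i\|^2\,\Xi_i,\qquad\Xi_i=\sum_\zeta\mathsf G[\phi_{i,\zeta}].$$
It follows that
$$\mathsf G[W_k]=R+\mathsf S[b]+\sum_{i=-1}^kH_i.$$
Here $H_i$ is the fixed part of $\mathsf G[F_i]$ plus $\|F_i\|^2\sum_{i'\ge i}\Xi_{i'}$. It is fixed and satisfies (4) with $r=r_i$ and a uniform constant. Apply Lemma 3 to these fields, write $\Lambda'$ for its constant, and set
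$$W(z)=\Big(\big(1-\Lambda'\textstyle\sum_ir_i^{2\alpha}\big)^{1/2}z,\ \ W_k(z),\ \ \big(Y_{r_i}[-H_i](z)\big)_{i=-1}^k\Big).$$
By (7), $\mathsf G[W]=\mathsf G[\Psi]$ exactly. Hence
$$\varpi=W\circ\Psi^{-1},\qquad\theta_0=\Psi(0)$$
define a smooth isometric embedding of the flat ball and a target point. The ambient dimension is at most $C8^{\ell k}$.

We check Assumption 2. Part 1 is clear. Part 3 follows from the first block of $W$ and $\nabla\Psi=I+o(1)$.

For part 2, write $W_k=\sum_i\Pi_iF_i$, where $\Pi_i$ is a product of $P_k,\dots,P_i$ and coordinate inclusions. Each factor has norm one, and the scales grow at least geometrically. Therefore $\|\nabla^p\Pi_i\|\le Cr_i^{-p}$ for $p\le2$, and
$$\|\nabla W(z)-\nabla W(z')\|\le C\sum_i\min\{r_i^\alpha,\ r_i^{\alpha-1}|z-z'|\}\le C|z-z'|^\alpha.$$
The same argument applies to $\nabla\Psi=I+\sum_i\nabla b_i+\mathcal E$. This proves part 2.

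### 4.3 Comparison of the two priors

Put $z_n=\Psi^{-1}(\theta_n)$. Then $z_0=0$ and $Z_n=W(z_n)$. Since $\Psi$ preserves volume, $z_1,\dots,z_N$ are independent, uniform, and independent of the prior variables. We reveal them to the statistician.

A *close pair* consists of two of the points $z_0,\dots,z_N$ that lie in $Q_{3h}$ and are within $2\epsilon$ of each other. Its *level* is the largest $i\in\{1,\dots,k\}$ such that no third point lies within $10r_i$ of the pair. The level is zero if there is no such $i$. Call the configuration *good* if:

- (G1) no two points in $Q_{6h}$ are within $2r_{-1}$ of each other;
- (G2) no close pair comes within $10\delta$ of the origin;
- (G3) no close pair has level zero.

Condition (G1) fails with probability at most $C(N^2h^\ell+N)\delta^{2\ell}=o(1)$. Condition (G2) fails with probability at most $CN\epsilon^\ell=o(1)$.

Let $n_i$ count the close pairs of level $i$ that are farther than $10\delta$ from the origin. Counting pairs and triples gives
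$$\mathrm En_k\le C\nu t^\ell,\qquad\mathrm En_i\le C\nu t^\ell Nr_{i+1}^\ell\quad(i<k).$$
Using $\ell\kappa>4\alpha$ and (5), we obtain
$$\mathrm E\sum_{i=0}^kn_i\Big(\frac\epsilon{r_i}\Big)^{4\alpha}\le C\nu t^\ell\Big\{t^{4\alpha}\sum_{i=0}^{k-1}\Big(\frac{r_i}\delta\Big)^{\ell\kappa-4\alpha}+t^{4\alpha(1-\kappa^k)}\Big\}\le C\nu t^{\ell+\beta}=Ca.\tag{10}$$
The term $i=0$ shows that the configuration is good with probability at least $1-Ca-o(1)$.

**A shift of the prior variables.** Fix a good configuration. Its close pairs are disjoint. For a close pair $\{z,z'\}$ of level $i$, let $\Delta$ be the value of $\langle F_0(z),F_0(z')\rangle$ for $j=1$ minus its value for $j=0$. Since $\|F_0\|$ is constant and $\|\nabla F_0\|\le C\epsilon^\alpha$, we have $|\Delta|\le C\epsilon^{2\alpha}|z-z'|^2$.

Let $\zeta$ be a lattice point nearest to $z/r_i$. Let $(\tau_{i,\zeta,A})_A$ be the solution of least Euclidean norm of
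$$\Delta\prod_{i'=0}^{i-1}\varrho_{i'}(z,z')+r_i^{2\alpha}\sum_A\tau_{i,\zeta,A}\,(z-z')^\top A(z-z')=0.\tag{11}$$
Every Euclidean unit vector $e$ has $\sum_A(e^\top Ae)^2=1-1/\ell$, so this solution has norm at most $C(\epsilon/r_i)^{2\alpha}$. The corresponding summands of $F_i$ vanish at every point other than $z,z'$.

Do this for each close pair, and set the remaining coordinates of $\tau$ to zero. The vector $\tau$ depends only on the configuration. By (10), $\mathrm E[\|\tau\|^2;\,\text{good}]\le Ca$.

**Claim.** *If $\xi$ and $\xi+\tau$ both have coordinates in $[-1,1]$, then the law of $(W(z_n))_{n=0}^N$ over the rotations is the same for the parameters $(j,\xi)=(1,\xi)$ and $(0,\xi+\tau)$.*

Only the block $W_k$ has to be compared. Call a point *pending at level $i\ge0$* if it belongs to a close pair of level greater than $i$. No point is pending at level $-1$. We couple the rotations inductively so that $W_i(z_n)$ agrees in the two settings at every point that is not pending at level $i$.

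A cell of level $i$ that contains a pending point contains only pending points, and we use the same rotation in both settings. In any other cell it suffices to show that the vectors $X_i(z_n)$, for $z_n$ in the cell, have the same Gram matrix in both settings. They then differ by an orthogonal map, which can be absorbed into $O_{i,\zeta}$ without changing its conditional Haar law. The diagonal entries always agree, because $\|X_i\|$ is fixed. There are three cases.

- Let $i=-1$. Outside $Q_{5h}$ the map $F_{-1}$ is fixed. By (G1), a cell that meets $Q_{5h}$ contains at most one point.
- Let $i=0$. The values of $W_{-1}$ agree, and $F_0$ is fixed outside $Q_{2h+C\epsilon}$. Two points in a cell meeting this cube would form a close pair, and would be pending by (G3).
- Let $i\ge1$. If the cell contains no member of a close pair of level $i$, the vectors $X_i(z_n)$ themselves agree. Otherwise it contains only members of that pair, say $\{z,z'\}$. By (9), for $1\le i'\le i$,
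$$\langle X_{i'}(z),X_{i'}(z')\rangle=\varrho_{i'-1}(z,z')\langle X_{i'-1}(z),X_{i'-1}(z')\rangle+\langle F_{i'}(z),F_{i'}(z')\rangle.$$
At level zero the two settings differ by $\Delta$. For $1\le i'<i$ the values of $F_{i'}$ at the pair agree. By (8), the difference at level $i$ is therefore the left side of (11), which is zero.

No point is pending at level $k$, so the claim follows.

**The testing bound.** Let $\varphi$ be the product density of $\xi$. The partial derivatives of $\sqrt\varphi$ are orthogonal in $L^2$ and have norm $\boldsymbol\pi/2$. Hence
$$\big\|\sqrt{\varphi(\cdot+\tau)}-\sqrt\varphi\big\|_{L^2}\le\boldsymbol\pi\|\tau\|/2.$$
By the claim, the two conditional laws of $(Z_n)$ share a common part of mass
$$\int\min\{\varphi(\xi),\varphi(\xi+\tau)\}\,\mathrm d\xi\ge1-C\|\tau\|.$$
The two laws of $(z_n,Z_n)_{n=0}^N$ are thus within $C\sqrt a+o(1)$ in total variation.

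It remains to include the responses. Under either prior, replace $x_n\sim p_{\iota(\Psi(z_n))}$ by $x_n\sim p_{\iota(z_n)}$, which depends on the configuration alone. By (5) and (6), the divergence caused by this replacement is at most
$$CNh^\ell(h\epsilon^{2\alpha})^2=Ca^{4\alpha/(\ell+\beta)}.$$
For small $a$, Pinsker's inequality shows that the full data laws are within $1/2$ in total variation.

By (6), every target density under one prior is at Hellinger distance at least $ch\epsilon^{2\alpha}$ from every target density under the other. The KL-divergence dominates the squared Hellinger distance. Le Cam's bound for two mixtures therefore gives a risk of at least $ch^2\epsilon^{4\alpha}\ge c'/\nu$. This proves Proposition 1. □

## 5 Recentered local estimator

We prove Proposition 2. The estimator builds a chart, corrects the center of the window using close pairs, and then maximizes a weighted likelihood. We use an independent subsample for each step. Changing $N$ by a constant factor, we may assume that each has size $N$.

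Put
$$\nu=Nh^\ell=N^\gamma,\qquad\lambda=\delta^{2\alpha}\log^3N,\qquad\epsilon_s=\delta(s/\delta)^{-\ell/(\ell+4\alpha)}\quad(\delta\le s\le h).$$
The quantity $s\epsilon_s^{2\alpha}$ equals $\delta^{1+2\alpha}$ times a positive power of $s/\delta$. Using $\gamma\le4/(4+\ell)$ and $\epsilon_h\ge\delta^{1+\gamma}$, we find
$$h\epsilon_h^{2\alpha}=\nu^{-1/2},\qquad h\le\epsilon_h^{2\alpha}\le\lambda,\qquad\lambda^2\le\epsilon_h^{2\alpha},\qquad\lambda\delta\log N\le\nu^{-1/2}.\tag{12}$$

### 5.1 A preliminary chart

**Lemma 4** *From the first subsample one can compute a map $u:\mathbf R^m\to\mathbf R^\ell$ with the following properties on an event $\mathcal G$ of probability at least $1-1/N$. After an orthogonal change of normal coordinates, $u(\varpi(\theta))=\theta+v(\theta)$ on $B_{10h}$, where $v$ is $C^1$ and*
$$v(0)=0,\qquad\sup|\nabla v|=o(\lambda),\qquad|\mathsf S[v]|\le C\rho^{2\alpha}.$$
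*Here $\rho\ge\delta$ is a random 1-Lipschitz function satisfying $\mathrm E[\mathbf 1_{\mathcal G}\int_{B_s}\rho^{4\alpha}]\le Cs^\ell\delta^{4\alpha}$ for $s\le10h$.*

Our estimate will lie in $\mathcal M$, so $\mathcal G^c$ contributes $O(1/N)$ to the risk. We work on $\mathcal G$ from now on. All sums are restricted to observations with $\|Z_n-Z_0\|\le9h$. By Assumption 2 and (2), these lie in $B_{10h}$ and include all observations in $B_{8h}$. We write $u_n=u(Z_n)$, and abbreviate $u(\varpi(\theta))$ to $u$ in integrals.

### 5.2 Correction by close pairs

Let $K$ be a smooth radial probability density supported in $B_1$. Put $K_s=s^{-\ell}K(\cdot/s)$ and $\bar v_s=\int K_sv\,\mathrm d\theta$. We first estimate $\bar v_h$.

The function $K-K_{1/2}$ is radial with integral zero. It therefore equals $-\Delta\psi$ for a smooth radial $\psi$ supported in $B_1$. The symmetric matrix
$$T^i=e_i\nabla\psi^\top+\nabla\psi\,e_i^\top-(\partial_i\psi)I$$
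has divergence $(\Delta\psi)e_i$. Integration by parts gives
$$(\bar v_s-\bar v_{s/2})^i=s^{1-\ell}\int\big\langle T^i(\theta/s),\nabla v(\theta)\big\rangle\,\mathrm d\theta.\tag{13}$$
The quadratic monomials are linearly independent on $B_1$. We can thus choose a smooth $\omega=(\omega^i)$, supported in $B_1\times B_1$, with
$$\int\omega^i(\theta,y)\,yy^\top\mathrm dy=T^i(\theta).$$

For each $s=h,h/2,h/4,\dots$ with $s\ge\delta$, put $\epsilon=\epsilon_s$ and compute from the second subsample
$$J_{nn'}=\tfrac12\big(|u_{n'}-u_n|^2-\|Z_{n'}-Z_n\|^2\big),\qquad U_s=\frac{s^{1-\ell}\epsilon^{-\ell-2}}{N(N-1)}\sum_{n\ne n'}\omega\Big(\frac{u_n}s,\frac{u_{n'}-u_n}\epsilon\Big)J_{nn'}.$$
A contributing pair $(\theta,\theta+y)$ has $|\theta|\le2s$ and $|y|\le2\epsilon$. Since $\tilde g=I+O(h^2)$ there, (2), (12) and Lemma 4 give
$$J=\int_0^1y^\top\nabla v(\theta+ty)\,y\,\mathrm dt+O(\epsilon^{2+2\alpha}),\qquad|J|\le C\epsilon^2\min\{\lambda,\rho(\theta)^{2\alpha}\}.\tag{14}$$

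Condition on the first subsample. In the integral for the mean of $U_s$, we make four replacements.

1. Replace the arguments of $\omega$ by $(\theta/s,y/\epsilon)$. The error is $O(s\lambda^2)$.
2. Replace the product of the sampling densities by $\pi(0)^2$. The error is $O(sh\lambda)$.
3. Drop the remainder in (14). The error is $O(s\epsilon^{2\alpha})$.
4. Change variables from $\theta+ty$ to $\theta$, and ignore the resulting shift in the first argument of $\omega$. The error is $O(\lambda\epsilon)$.

By (12) and (13), the conditional mean is
$$\pi(0)^2(\bar v_s-\bar v_{s/2})+O(s\epsilon^{2\alpha}+\lambda\delta).$$

The values of $\rho$ at the two points of a contributing pair are comparable. By (14) and the variance formula for U-statistics, the conditional variance is at most
$$Cs^{2-2\ell}\Big(\frac1N+\frac1{N^2\epsilon^\ell}\Big)\int_{B_{4s}}\rho^{4\alpha}\,\mathrm d\theta.$$
We have $N\epsilon^\ell\le1$ and $N^2s^\ell\epsilon^\ell=(\delta/\epsilon)^{4\alpha}$. By Lemma 4, the expectation of this bound on $\mathcal G$ is at most $Cs^2\epsilon^{4\alpha}$.

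Let $\|\cdot\|_2$ denote the $L^2$ norm on $\mathcal G$. Summing over $s$, the means telescope, and the last average $\bar v_{s/2}$ is $O(\lambda\delta)$. Therefore
$$\Big\|\sum_sU_s-\pi(0)^2\bar v_h\Big\|_2\le C\sum_ss\epsilon_s^{2\alpha}+C\lambda\delta\log N\le C\nu^{-1/2}.\tag{15}$$

### 5.3 The final window

Put $\bar u=\int K_h(u)u\,\mathrm d\theta$ and $z^*=\bar v_h-\bar u$. Both $\bar v_h$ and $\bar u$ are $o(\lambda h)$. For $|z|\le\lambda h$,
$$\int K_h(u-z)\,\theta\,\mathrm d\theta=z-z^*+O(\lambda^2h).\tag{16}$$
Indeed, at $z=0$ the left side is $\bar u-\int K_h(u)v\,\mathrm d\theta=-z^*+O(\lambda^2h)$, and its Jacobian in $z$ is $I+O(\lambda)$.

From the second subsample, let $\hat\pi$ be $N^{-1}\sum_nK_h(u_n)$ truncated to $[1/L,L]$, and let $\hat u=N^{-1}\sum_nK_h(u_n)u_n$. Computing their means and variances gives
$$\|\hat\pi-\pi(0)\|_2\le C(\lambda+\nu^{-1/2}),\qquad\|\hat u-\pi(0)\bar u\|_2\le C(h^2+h\nu^{-1/2}).$$
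Let $\hat z$ be the projection of $\hat\pi^{-2}\sum_sU_s-\hat\pi^{-1}\hat u$ onto $\bar B_{\lambda h}$. By (12) and (15),
$$\|\hat z-z^*\|_2\le C(\nu^{-1/2}+h^2+\lambda^2h)\le C\nu^{-1/2}.$$

Finally, define from the third subsample
$$\hat\mu=\operatorname*{arg\,max}_{\mu\in\mathcal U}\sum_nK_h(u_n-\hat z)\log p_\mu(x_n).$$
Lemma 2 applies conditionally on the first two subsamples. Together with (16) and (12), it gives
$$\mathrm E\,D(q_{\theta_0}\|p_{\hat\mu})\le C\big(\|\hat z-z^*\|_2^2+\lambda^4h^2+h^4+\nu^{-1}\big)\le CN^{-\gamma}.$$
This proves Proposition 2. □

## 6 Conclusion and discussion

The expansion (1) is intrinsic, but the uniform validity of its rate depends on the embedding. Under Assumptions 1 and 2, the rate survives in all ambient dimensions exactly when $\alpha\ge\alpha_*$. This threshold is about $0.108$ for $\ell=2$ and tends to $1/2$ as $\ell\to\infty$.

Suzuki (2009) suggested that modelling a smoother $\iota$ locally would give faster rates. Proposition 1 limits that improvement too. For $\alpha<1/2$, $\gamma<1$ and the ambient dimensions stated there, its lower bounds hold even for affine $\iota$.

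Two questions remain open. For $\alpha<\alpha_*$ we have not determined the exact rate at a given fixed $m$, and it may be faster in small codimension. Also, our estimator uses $\alpha$ and $L$, and we have not studied adaptation to them.

## A Proof of Lemmas

**Proof of Lemma 1**

Put $f(t)=\nabla\varpi(\theta+ty)y$. Then
$$\Big\|\int_0^1f\Big\|^2=\int_0^1\|f\|^2-\frac12\int_0^1\!\!\int_0^1\|f(t)-f(t')\|^2\,\mathrm dt\,\mathrm dt'.$$
The first term on the right is $y^\top\tilde g(\theta)y+O(|y|^3)$, and the second is $O(|y|^{2+2\alpha})$. This proves (2) throughout $B_1$.

For a unit vector $e$, put $\Delta_e(r)=\{\varpi(\theta+re)-\varpi(\theta)\}/r$. Polarization of (2) gives
$$\langle\Delta_e(r),\Delta_{e'}(r')\rangle=e^\top\tilde g(\theta)e'+O(r^{2\alpha})\qquad(r'=r\text{ or }r/2).$$
Also $\|\Delta_e(r)-\Delta_e(r')\|\le Cr^\alpha$ for $r'\le r$. Take $e=y/|y|$ and $s_i=2^{-i}|y|$. Splitting $\Delta_e(s_0)$ into $\Delta_e(s_i)$ and the difference, we get
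$$\langle\Delta_e(s_0),\Delta_{e'}(s_{i+1})-\Delta_{e'}(s_i)\rangle=O(s_i^{2\alpha}+s_0^\alpha s_i^\alpha).$$
Since $\Delta_{e'}(s_i)\to\nabla\varpi(\theta)e'$, summing over $i$ proves (3). □

**Proof of Lemma 2**

Put $\mu=\iota(0)$, normalize $w$ so that $\mathrm Ew(\theta_1)=1$, and let
$$\mathcal L(\mu')=N^{-1}\sum_nw(\theta_n)\log\{p_{\mu'}(x_n)/p_\mu(x_n)\}.$$
If $|f|\le C\bar F$, then $N^{-1}\sum_nw(\theta_n)f(x_n)$ has mean $\int fp_\mu+O(h)$ and fourth central moment $O(\nu^{-2})$. Apply this to $\bar F$, and to the log-likelihood ratios and their Hessians on a finite net of $\mathcal U$. For any fixed $\eta>0$, outside an event of probability $O(\nu^{-2})$, the function $\mathcal L$ and its Hessian are then uniformly within $\eta$ of $-D(p_\mu\|p_{\mu'})$ and its Hessian.

For small $\eta$, this forces $\hat\mu$ into a neighborhood of $\mu$, interior to $\mathcal U$, on which $\mathcal L$ is uniformly strictly concave. Hence $|\hat\mu-\mu|\asymp|S|$, where $S=\nabla\mathcal L(\mu)$.

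Let $g$ be the Fisher matrix at $\mu$. Taylor expansion gives
$$\mathrm ES=g\{\nabla\iota(0)\bar\theta_w+O(h^2)\}.$$
The variance of $S$ is of exact order $\nu^{-1}$, and its fourth central moment is $O(\nu^{-2})$. The exceptional event contributes $O(\nu^{-2})$ to the risk. By the Cauchy–Schwarz inequality, it contributes $o(\mathrm E|S|^2)$ to $\mathrm E|S|^2$. □

**Proof of Lemma 3**

A map is *free* if its first and second partial derivatives are linearly independent at every point. We use the following theorem (Günther, 1989).

*Let $w_0$ be a smooth free map of a closed manifold into $\mathbf R^{q}$. There are $c,C>0$ such that every smooth symmetric tensor $S'$ with $\|S'\|_{C^{2,1/2}}\le c$ admits a smooth $w$ with $\mathsf G[w]=\mathsf G[w_0]+S'$ and $\|w-w_0\|_{C^{2,1/2}}\le C$.*

The solution is obtained by a contraction iteration, and so is measurable in $S'$. On the torus of period $2\boldsymbol\pi$ we take
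$$w_0(z)=(2\ell-1)^{-1/2}(e^{\mathrm i\,n\cdot z})_n,$$
where $n$ ranges over the vectors $e_i$ and $e_i\pm e_{i'}$ with $i<i'$. Then $\mathsf G[w_0]=I$. The map is free because these vectors determine both linear and quadratic forms.

Write $Y(z)=\sqrt\Lambda\,r^{1+\alpha}\tilde Y(z/r)$. We must solve $\mathsf G[\tilde Y]=I+\tilde S$, where $\tilde S(z)=S(rz)/(\Lambda r^{2\alpha})$ has $C^3$ norm $O(C_0/\Lambda)$. With $\phi$ as in Section 4.2, put $\phi_\zeta=\phi(\cdot-\zeta)$ and $\Xi=\sum_\zeta\mathsf G[\phi_\zeta]$.

Choose $a_0$ small and $\Lambda$ large. For each $\zeta$, multiply $\tilde S-a_0^2\Xi$ by a cutoff equal to one on $\zeta+Q_1$ and supported in $\zeta+Q_2$. Regard the result as a tensor on the torus. The theorem gives maps $w_\zeta$, uniformly bounded in $C^2$, with
$$\mathsf G[w_\zeta]=I+\tilde S-a_0^2\Xi\quad\text{on }\zeta+Q_1.$$
The map $s_\zeta=q^{-1/2}\big(\exp(\mathrm i\sqrt q\,w_\zeta^n/a_0)\big)_{n\le q}$ has norm one and satisfies $\mathsf G[s_\zeta]=a_0^{-2}\mathsf G[w_\zeta]$. Set
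$$\tilde Y=a_0\Big(\sum_{\zeta\equiv\sigma}\phi_\zeta s_\zeta\Big)_{\sigma\in(\mathbf Z/8\mathbf Z)^\ell}.$$
The supports in each sum are disjoint, and $s_\zeta$ is orthogonal to its first derivatives. Hence $\|\tilde Y\|=a_0$ and
$$\mathsf G[\tilde Y]=a_0^2\Xi+\sum_\zeta\phi_\zeta^2\,\mathsf G[w_\zeta]=I+\tilde S.$$
The derivative bounds and the locality follow from the construction. □

**Proof of Lemma 4**

On any ball $B_{Ch}$ we have $\tilde g=I+O(\delta^{2\alpha})$ by (12). Chord and coordinate distances agree there up to a factor $1+o(1)$. We give a construction and apply it twice.

*Step 1: local charts.* Let $H\in\{10h,100h\}$, $M=100\ell$ and $c_0=1/(100M)$. Suppose we can compute a function $\rho$ of $Z$ which, as a function of $\theta\in B_{2H}$, satisfies the following:

- $\delta\le\rho\le4\delta\log N$, and $\rho$ is $c_0$-Lipschitz;
- every $\theta$ is within $\rho(\theta)$ of a sample point.

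Among the observations with $\|Z_n-Z_0\|\le3H/2$, choose a maximal family $\{Z_a\}$ satisfying $\|Z_a-Z_b\|\ge\min\{\rho_a,\rho_b\}$, where $\rho_a=\rho(Z_a)$. Every point of $B_{1.3H}$ is within $3\rho_a$ of some $\theta_a$. Write $b\sim a$ if $\|Z_b-Z_a\|\le M\rho_a$. Each $a$ has boundedly many neighbors.

Choose points $y_a\in\mathbf R^\ell$, measurably, to minimize
$$\max_a\max_{b,b'\sim a}\rho_a^{-2-2\alpha}\big||y_b-y_{b'}|^2-\|Z_b-Z_{b'}\|^2\big|.$$
The choice $y_a=\theta_a$ and (2) show that the minimum is $O(1)$.

If $\theta_a\in B_{1.2H}$, there are neighbors within $4\rho_a$ of each point $\theta_a+M\rho_ae_i/2$. The vectors $(\theta_b-\theta_a)/\rho_a$ thus contain a uniformly well-conditioned basis. Comparing Gram matrices and using the polar decomposition, we obtain an orthogonal matrix $R_a$ with
$$y_b-y_a=R_a(\theta_b-\theta_a)+O(\rho_a^{1+2\alpha})\qquad(b\sim a).\tag{17}$$
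If two such points satisfy $|\theta_a-\theta_{a'}|\le10\rho_a$, these basis points are neighbors of both. Hence $|R_a-R_{a'}|\le C\rho_a^{2\alpha}$.

Define
$$\Sigma_a=\sum_{b\sim a}(y_b-y_a)(y_b-y_a)^\top,\qquad u_a(Z)=y_a+\Sigma_a^{-1}\sum_{b\sim a}\langle Z-Z_a,Z_b-Z_a\rangle(y_b-y_a).$$
By (3) and (17), $\nabla(u_a\circ\varpi)=R_a+O(\rho_a^{2\alpha})$ within $10\rho_a$ of $\theta_a$. Consequently, overlapping charts differ by $O(\rho_a^{1+2\alpha})$.

*Step 2: gluing.* Let $u$ be the average of the $u_a$ with weights proportional to $(16-\|Z-Z_a\|^2/\rho_a^2)_+^2$, translated so that $u(Z_0)=0$. Where the formulas are undefined, set $u=0$. On $B_{1.1H}$ the normalized weights have gradients $O(1/\rho_a)$. Therefore
$$\nabla(u\circ\varpi)(\theta)=R_a+O(\rho_a^{2\alpha})\qquad(\theta\in B_{1.1H},\ |\theta-\theta_a|\le5\rho_a).\tag{18}$$
By continuity the determinant has constant sign, which we may take to be positive.

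We use Theorem 3.1 of Friesecke et al. (2002): *for every ball $B\subset\mathbf R^\ell$ and $f\in H^1(B;\mathbf R^\ell)$ there is $R_B\in SO(\ell)$ with*
$$\|\nabla f-R_B\|_{L^2(B)}\le C_\ell\,\|\mathrm{dist}(\nabla f,SO(\ell))\|_{L^2(B)}.$$
For $\theta\in B_H$, apply it to the balls centered at $\theta$ with radii $\delta,2\delta,4\delta,\dots$ up to $H/10$, and then to $B_{1.1H}$. Consecutive rotations differ by $O((\delta\log N)^{2\alpha})$. By (18), the first rotation differs from the gradient at $\theta$ by the same order. There are $O(\log N)$ steps, so $\nabla(u\circ\varpi)$ is within $o(\lambda)$ of a single rotation on $B_H$.

After rotating the coordinates, this gives $\sup|\nabla v|=o(\lambda)$. By (18), $\mathsf S[v]+\mathsf G[v]=O(\rho^{2\alpha})$. Since $\lambda^2\le\delta^{2\alpha}$, we also get $|\mathsf S[v]|\le C\rho^{2\alpha}$.

*Step 3: choice of $\rho$.* Let $\mathcal G$ be the event that every point of $B_{200h}$ is within $\delta\log N$ of a sample point. A covering argument gives
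$$\mathrm P(\mathcal G^c)\le CN\exp(-c\log^\ell N)\le1/N.$$
On $\mathcal G$, apply Steps 1 and 2 with $H=100h$ and $\rho\equiv\delta\log N$, and call the resulting chart $u^0$. It is $(1+o(1))$-bi-Lipschitz on $B_{100h}$, and the image of $B_{60h}$ contains $\bar B_{50h}$. Put $\mathcal Y=\{u^0(Z_n):\|Z_n-Z_0\|\le90h\}$ and
$$\rho(Z)=\delta+2\sup_{|y|\le50h}\Big(\mathrm{dist}(y,\mathcal Y)-\frac{c_0}4|y-u^0(Z)|\Big)_+.$$
This function satisfies the conditions of Step 1 with $H=10h$. The second application of Steps 1 and 2 defines $u$.

Finally, fix $\theta\in B_{10h}$ in the original coordinates and let $t\ge1$. On $\mathcal G$, the inequality $\rho(\theta)>(1+2t)\delta$ implies that some ball of radius $r\ge t\delta/2$, centered within $Cr$ of $\theta$, contains no sample point. For each dyadic range of $r$, one of boundedly many nonrandom balls of radius comparable to $r$ is then empty. Summing over these ranges gives probability at most $Ce^{-ct^\ell}$. Thus
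$$\mathrm E[\mathbf 1_{\mathcal G}\rho(\theta)^{4\alpha}]\le C\delta^{4\alpha}.$$
Integrating over $B_s$, which is invariant under the change of coordinates, completes the proof. □
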